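# The Polynomial-Time Competitive Ratio of Online Container Cluster Placement over Direct Links

Claude

*Autonomous unpublished manuscript*

***Abstract*— A container cluster must be placed on $S$ cloud zones when it arrives, and traffic between two zones uses the direct link that joins them. If demands are small and value densities lie in $[1,U]$, unlimited computation achieves a logarithmic competitive ratio. We ask what polynomial time achieves. Suppose that there is a fixed number $K\ge2$ of resource types, zone capacities are polynomially related, all pairs of zones have links of comparable bandwidth, there are no per-cluster caps, and the horizon is polynomial in $U$. We show that the best ratio is then $2^{\Theta(\sqrt{\log S})}\log U$. The algorithm is deterministic and handles arbitrary traffic graphs. The lower bound needs only two resource types and identical links. With $O(\log S)$ resource types and bandwidths that differ by a factor $R$, the ratio is $\Omega(RS\log U)$, and a randomized algorithm matches this up to the argument of the logarithm. If per-cluster caps may be exceeded only by a constant factor, the ratio is $S^{\Omega(1)}\log U$ already for two resource types. All lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.**

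***Index Terms*— Container clusters, online algorithms, LP rounding, hardness of approximation.**

## I. Introduction

Distributed training jobs and network service chains are deployed as container clusters (CCs), which are sets of containers with prescribed traffic between them. A provider that admits a CC has to choose a zone for each container. Containers in one zone communicate for free, while separated containers use the link between their zones. Link load is therefore quadratic in the placement decisions.

Zhou, Li and Wu [1] formulated the online version of this problem. Their scheme keeps a price for every resource, approximates the cheapest placement of each arriving CC, and admits the CC if its value is high enough. For one resource type their approximation factor is $1+(1+\epsilon)cV$, where $V$ is the cluster size and $c$ is the ratio of the largest to the smallest placement price. The algorithm may exceed per-cluster caps by a factor of two and takes time $S^{O(\log V/\epsilon^2)}$. Prices start at zero, so $c$ has no a priori bound. For several resource types they give a heuristic.

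This leaves the main question open: how well can an efficient algorithm place arbitrary CCs online? Link prices need not form a metric, and the cheapest placement under arbitrary prices cannot be approximated. That does not settle the question, because an online algorithm need not optimize against those prices. We answer it under small-demand and value-density assumptions of the kind made in [1], for clouds in which every two zones have a link. Let $T$ be the time horizon.

**First**, we give an algorithm whose loss is subpolynomial in $S$ and independent of the cluster size. Let $K$ be fixed, let zone capacities be polynomially related, and let there be no per-cluster caps. Suppose that link bandwidths are within a factor $R$ of a gravity model $Dd_sd_{s'}$ with polynomially related $d_s$; identical links are a special case. Then the algorithm is deterministic, runs in polynomial time, and has ratio
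$$R\cdot2^{O(\sqrt{\log S})}\log(2UT).$$
It replaces the true prices by prices of product form, which are still not a metric, and handles those with a new LP rounding.

**Second**, we prove that the exponent $\sqrt{\log S}$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. With two resource types and identical links, every polynomial-time algorithm has ratio $2^{\Omega(\sqrt{\log S})}\log U$. Unlimited computation achieves $O(\log(UTSK))$, so the computational loss and the online loss multiply. With $O(\log S)$ resource types and bandwidths within a factor $R$ of each other, the lower bound rises to $\Omega(RS\log U)$. We give a randomized $O(RS\log(UTSK))$-competitive algorithm for any $K$, again without caps.

**Third**, we quantify the effect of per-cluster caps. Under the same hardness assumption and with two resource types, exceeding the caps by at most a factor $\nu\le2^{c\sqrt{\log S}}$, for a small constant $c$, forces a ratio of $S^{\Omega(1/\log2\nu)}\log U$. In particular, the factor two allowed in [1] forces a ratio polynomial in $S$. Conversely, in the setting of our first result and for clusters of polynomial size, violation $2^{O(\sqrt{\log S\log\log S})}$ allows a ratio of the same form times $R\log(2UT)$.

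Sec. II reviews related work and Sec. III defines the model. Sec. IV gives the one-shot algorithms and Sec. V the online algorithm. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Admission control by exponential prices is due to Awerbuch, Azar and Plotkin [2]; see also [3]. Sec. V adapts their analysis. Even *et al.* [4] use approximate pricing oracles to embed virtual networks online. Bansal *et al.* [5] reduce online congestion minimization to a one-shot problem, which they solve for trees of bounded depth and for uniform complete graphs. Both works allow multi-hop routing. Shi *et al.* [6] treat geo-distributed clusters whose candidate placements are listed explicitly.

Rost and Schmid [7] prove hardness of embedding one virtual network under tight capacities. In our lower bounds every placement of a single CC fits with room to spare. Korman [8] showed that computational and online losses multiply for set cover.

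With metric link prices, the one-shot problem is metric labeling [9]. Star metrics admit a constant factor [10], and label capacities are studied in [11], [12]. For non-metric costs, the closest work concerns homomorphism and constraint satisfaction problems. Rafiey *et al.* [13] use threshold rounding along an ordering of the labels when edge constraints are hard. Dalmau *et al.* [14] characterize finite LP gaps over a fixed label set by Lipschitz distributions on symmetric polymorphisms. Our rounding is an explicit construction in that spirit, and the issue here is how its loss grows with the number of labels. Related LP gaps appear in hypergraph labeling [15].

We also use random load spreading as in [16], ball growing as in [17], and gap amplification by recursive composition, as for example in [18]. We know of no earlier polynomial-time algorithm for arbitrary CCs on direct links with a ratio subpolynomial in $S$.

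## III. System Model

Logarithms have base two, and $[n]=\{1,\dots,n\}$. There are $S\ge2$ zones and $K$ resource types. Zone $s$ has $C_{ks}>0$ units of type $k$. Every two zones $s\ne s'$ have an undirected link of capacity $D_{ss'}>0$. Let $\mathcal M$ be the set of all zone resources and links, and let $C=(C_m)_{m\in\mathcal M}$ be their capacities.

A request has a value $b$, a time window in $[T]$, and a set $\mathcal V$ of containers. Container $u$ needs $a_{uk}\ge0$ units of type $k$, and the pair $\{u,v\}$ exchanges traffic $\Delta_{uv}\ge0$. A placement $P:\mathcal V\to[S]$ creates the loads
$$f_{ks}(P)=\sum_{u:P(u)=s}a_{uk},\qquad f_{ss'}(P)=\sum_{\{u,v\}:\{P(u),P(v)\}=\{s,s'\}}\Delta_{uv}$$
throughout the window. Each request is rejected or irrevocably placed when it arrives. Capacities may never be exceeded, and the goal is to maximize the accepted value.

The provider may also set per-cluster *caps* $B_{ks}\in[0,\infty]$. A placement is *$\nu$-feasible* if $f_{ks}\le\nu B_{ks}$ for all $k,s$. The offline optimum uses 1-feasible placements. "Without caps" means that all caps are infinite.

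Let $\beta=\lceil\log(2U|\mathcal M|T+2)\rceil$. We assume that every nonzero load of every placement satisfies
$$\text{(A1)}\quad 1\le b/f_m\le U,\qquad\qquad\text{(A2)}\quad f_m\le C_m/\beta.$$
These are the assumptions of [1], except that the logarithm in (A2) includes $|\mathcal M|T$.

A cloud has *spread* $\Gamma$ and *link distortion* $R$ if the following two conditions hold.

- For each $k$, the capacities $C_{ks}$ are within a factor $\Gamma$ of each other, and so are the finite nonzero caps.
- Numbers $D>0$ and $d_s\in[1,\Gamma]$ are given with $Dd_sd_{s'}\le D_{ss'}\le RDd_sd_{s'}$ for all $s\ne s'$.

We put $\Lambda=S\Gamma$. The horizon $T$ counts towards the input length.

## IV. Approximation Algorithm Design for Cluster Placement

In this section $K$ is fixed, and hidden constants may depend on it.

### A. Footprint Minimization Problem

Put two zones in the same *group* if they agree on $\lfloor\log d_s\rfloor$ and on all $\lfloor\log C_{ks}\rfloor$ and $\lfloor\log B_{ks}\rfloor$. Caps $0$ and $\infty$ count as separate values. The number of groups is $\tau\le(4+\log\Gamma)^{2K+1}$.

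Let group $j$ have $n_j$ zones, and let $c_{kj}$ and $d_j$ be the least $C_{ks}$ and $d_s$ in it. Its *width* is $w_j=n_jd_j\in[1,\Lambda]$. For distinct zones $s$ in group $j$ and $s'$ in group $i$, define
$$\omega_{ks}=\omega_{kj}=\frac1{n_jc_{kj}},\qquad\omega_{ss'}=\frac1{Dw_iw_j}.$$
The *footprint* of $P$ is $\Phi(P)=\omega\cdot f(P)$. Summing over groups and pairs of groups gives
$$\omega\cdot C\le2K\tau+4R\tau^2.\tag{1}$$

*Lemma 1:* Let $\pi$ permute each group uniformly and independently. Then $\mathbb E f_m(\pi\circ P)\le4\Phi(P)C_m$ for all $m$. Given prices $p\ge0$, one can find in polynomial time such a permutation with $p\cdot f(\pi\circ P)\le4\Phi(P)\,(p\cdot C)$.

*Proof:* The type-$k$ load on group $j$ is at most $n_jc_{kj}\Phi(P)$, and in expectation it is shared equally by $n_j$ zones. The traffic between groups $i$ and $j$ is at most $Dw_iw_j\Phi(P)$. If it is nonzero, it is shared equally by at least $n_in_j/4$ links, also when $i=j$. Each of these links has capacity at least $Dd_id_j$.

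Each term of the price depends on the images of at most two zones. The method of conditional expectations therefore finds $\pi$. □

It thus suffices to minimize the footprint. In the following relaxation, $x_{uj}$ says that $u$ is in group $j$. The variable $z^j_{uv}=z^j_{vu}$ says that $u$ and $v$ share a zone of group $j$. The variable $\mu^{ij}_{uv}=\mu^{ji}_{vu}$ says that they occupy different zones, in groups $i$ and $j$ respectively. All variables are nonnegative, and $z^j_{uu}=x_{uj}$.
$$\text{minimize}\quad\sum_{u,j,k}a_{uk}\omega_{kj}x_{uj}+\sum_{\{u,v\}}\Delta_{uv}\sum_{i,j}\frac{\mu^{ij}_{uv}}{Dw_iw_j}\tag{2}$$
$$\text{subject to}\quad\sum_jx_{uj}=1,\qquad x_{ui}=z^i_{uv}+\sum_j\mu^{ij}_{uv}\quad(u\ne v).$$
Fix an optimal solution, with value $\varphi$. Then $\varphi\le\Phi(P)$ for every placement $P$.

### B. A Rounding Framework

Fix integers $M\ge2$ and $G$ with $M^G>\Lambda$. The *level* of group $j$ is $\mathrm{lev}(j)=1+\lfloor\log_Mw_j\rfloor\in[G]$.

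Separating two containers is cheap when one of them is at a high level. The rounding therefore moves a container up whenever its own high-level LP mass could change the decision made for it.

A *test* is an array $g=(g_{uj})$ such that
$$0\le g_{uj}\le x_{uj},\qquad g_{uj}-g_{vj}\le x_{uj}-z^j_{uv}\qquad\text{for all }u,v,j.\tag{3}$$
Write $g(u)=\sum_jg_{uj}$. Condition (3) is separate for each group, and both $0$ and $x$ satisfy it.

For $0\le\ell\le G$, let $g^{\downarrow\ell}$ and $g^{\uparrow\ell}$ agree with $g$ on levels up to $\ell$. On higher levels, let them equal $0$ and $x$ respectively. A nonempty family $\mathcal T$ of tests is *closed* if these operations preserve it. Let $N$ be an upper bound on its size.

Draw a single threshold $\theta$ uniformly from $(0,1]$. The *signature* of $u$ is the function
$$\chi_u(g)=\mathbf 1[g(u)\ge\theta],\qquad g\in\mathcal T.$$
The *depth* of $u$ is the least $\ell$ such that $\chi_u(g^{\downarrow\ell})=\chi_u(g^{\uparrow\ell})$ for all $g\in\mathcal T$. It lies in $[G]$ and depends only on the signature. At this depth, both values also equal $\chi_u(g)$.

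**Algorithm 1** Signature Rounding
1. Solve the LP and build a closed family $\mathcal T$.
2. For a threshold $\theta$, compute all signatures and depths.
3. Put containers with equal signatures in the same zone, in a group whose level equals their depth.

Secs. IV-C and IV-D specify $\mathcal T$ and the choice in step 3. Signatures change only at the values $g(u)$, so the algorithm can try every relevant threshold.

*Lemma 2:* If $u$ has depth $\ell$, some $g\in\mathcal T$ equals $x$ on level $\ell$, vanishes above level $\ell$, and has $\chi_u(g)=1$ and $\chi_u(g^{\downarrow(\ell-1)})=0$.

*Proof:* By minimality of $\ell$, some $h\in\mathcal T$ has $\chi_u(h^{\downarrow(\ell-1)})=0$ and $\chi_u(h')=1$, where $h'=h^{\uparrow(\ell-1)}$. Take $g=(h')^{\downarrow\ell}$. Since $u$ has depth $\ell$, we have $\chi_u(g)=\chi_u(h')=1$. □

*Lemma 3:* For any choice in step 3, the expected traffic part of the footprint is at most $8M^2N$ times the traffic part of (2).

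*Proof:* Fix $u\ne v$ and levels $\ell,\ell'$. Let $\mu(\ell,\ell')$ be the sum of $\mu^{ij}_{uv}$ over $\mathrm{lev}(i)\le\ell$ and $\mathrm{lev}(j)\le\ell'$. Let $\zeta$ be the sum of $z^j_{uv}$ over $\mathrm{lev}(j)\le\min(\ell,\ell')$. For every test $g$,
$$\begin{aligned}g^{\downarrow\ell}(u)+1-g^{\uparrow\ell'}(v)&=\sum_{\mathrm{lev}(i)\le\ell}g_{ui}+\sum_{\mathrm{lev}(j)\le\ell'}(x_{vj}-g_{vj})\\&\le\sum_{\mathrm{lev}(i)\le\ell}x_{ui}+\sum_{\mathrm{lev}(j)\le\ell'}x_{vj}-\zeta\\&\le1+\mu(\ell,\ell').\end{aligned}$$
The first inequality is (3). The second is inclusion–exclusion for the distribution $\mu^{ij}_{uv}+\mathbf 1[i=j]z^j_{uv}$, whose marginals are $x_u$ and $x_v$.

Suppose that $u$ and $v$ have depths $\ell$ and $\ell'$, and that $\chi_u(g)=1$ and $\chi_v(g)=0$. Then $g^{\uparrow\ell'}(v)<\theta\le g^{\downarrow\ell}(u)$, which has probability at most $\mu(\ell,\ell')$. The opposite disagreement is symmetric. Hence $u$ and $v$ are separated with these depths with probability at most $2N\mu(\ell,\ell')$.

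In that event a unit of traffic costs at most $M^{1-\ell}M^{1-\ell'}/D$. Sum over $\ell$ and $\ell'$, and use
$$\sum_{\ell\ge\mathrm{lev}(i)}M^{1-\ell}\le2M^{1-\mathrm{lev}(i)}\le2M/w_i.\qquad□$$

### C. Clusters Without Caps

Take $M=2^{\lceil\sqrt{\log\Lambda}\rceil}$ and $G=1+\lfloor\log_M\Lambda\rfloor\le1+\sqrt{\log\Lambda}$. Let $\omega_k^{\min}=\min_j\omega_{kj}$. Give group $j$ the *price class* $e_j\in\{0,\dots,G-1\}^K$, where
$$e_{jk}=\lfloor\log_M(\omega_{kj}/\omega_k^{\min})\rfloor.$$

A *chain* $q$ is a coordinatewise nondecreasing sequence $q^1\le\dots\le q^G$ in $\{0,\dots,G-1\}^K$. For $I\subseteq[G]$, let
$$A(I,q)=\{j:\ \mathrm{lev}(j)\in I,\ e_j\le q^{\mathrm{lev}(j)}\}.$$
Identify a set $A$ of groups with the test $x_{uj}\mathbf 1[j\in A]$, and let $\mathcal T$ consist of the sets $A(I,q)$.

This family is closed. To apply $\downarrow\ell$, remove the higher levels from $I$. To apply $\uparrow\ell$, add them to $I$ and raise their chain entries to the maximum. The number of pairs $(I,q)$ is at most
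$$2^G\binom{2G-1}{G}^K\le2^{(2K+1)G}=:N.$$
Because chains are monotone, this count is $2^{O(G)}$ rather than $G^{O(G)}$.

Let $u$ have depth $\ell$. Call $(I,q)$ *critical* if $I\subseteq[\ell]$, $\chi_u(A(I,q))=1$ and $\chi_u(A(I\setminus\{\ell\},q))=0$. A critical pair exists by Lemma 2. Choose one that minimizes $\|q^\ell\|_1$, breaking ties in a fixed order. The two sets differ, so some group $j$ of level $\ell$ has $e_j\le q^\ell$. Put $u$ in the first zone of the first such group. This choice depends only on $\chi_u$.

*Theorem 1:* Without caps, Algorithm 1 finds a placement with footprint at most $8M^2N\varphi=2^{O(\sqrt{\log\Lambda})}\varphi$. It is deterministic, and its time is polynomial in the input length and $2^{\sqrt{\log\Lambda}}$.

*Proof:* Fix $u$, $k$ and $r\ge1$, and let $X_r=\sum_{j:e_{jk}=r}x_{uj}$. Suppose that the chosen pair has $q^\ell_k=r$. Obtain a chain $q'$ by truncating coordinate $k$ of every entry of $q$ at $r-1$.

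Since $A(I\setminus\{\ell\},q')\subseteq A(I\setminus\{\ell\},q)$, the signature is $0$ on the former set. By minimality $(I,q')$ is not critical, so $\chi_u(A(I,q'))=0$. Every group in $A(I,q)\setminus A(I,q')$ has $e_{jk}=r$, because $I\subseteq[\ell]$ and the chain is monotone. Thus $\theta$ lies in an interval of length at most $X_r$ that is determined by $(I,q)$. A union bound gives $\Pr[q_k^\ell=r]\le NX_r$.

The chosen group has weight at most $\omega_k^{\min}M^{q^\ell_k+1}$ for type $k$. Its expected weight is therefore at most
$$M\omega_k^{\min}\Big(1+N\sum_{r\ge1}M^rX_r\Big)\le M(1+N)\sum_j\omega_{kj}x_{uj}.$$
Multiply by $a_{uk}$, sum over $u$ and $k$, and add Lemma 3. The best threshold does at least as well as the expectation. □

### D. Clusters With Caps

Let $V\ge2$ bound the number of containers. Let $G\ge1$ be arbitrary, and take $M=\lfloor\Lambda^{1/G}\rfloor+1$. Let $\bar B_{kj}$ be the largest type-$k$ cap in group $j$. Add the following constraints to (2), the last two for finite caps only:
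$$z^j_{uc}+z^j_{cv}\le x_{cj}+z^j_{uv},\qquad\sum_va_{vk}z^j_{uv}\le\bar B_{kj}x_{uj},\qquad\sum_va_{vk}x_{vj}\le n_j\bar B_{kj}.\tag{4}$$
Every 1-feasible placement satisfies them. If the LP is infeasible, the request is rejected. Put $\epsilon=1/(10\lceil\log V\rceil)$.

*Lemma 4:* For a pseudometric $J$ on at most $V$ points, one can compute $O(\log^2V)$ sets with the following property. If $J(u,v)>1/2$, then one of the sets contains $v$ and contains no point within distance $\epsilon$ of $u$.

*Proof:* We form cells in rounds. At the start of a round, all points not yet in a cell are available. Pick an available center. Find the least integer $r\ge0$ for which its ball of radius $2\epsilon(r+1)$ has at most twice as many available points as its ball of radius $2\epsilon r$. Then $r\le\log V$. Make the available points of the inner ball a cell, and set aside the rest of the outer ball until the next round. Repeat while points are available.

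Each round covers at least half of the remaining points. Its cells have diameter at most $4\epsilon\log V$, and their $\epsilon$-neighborhoods are disjoint. Number them in binary. For each round, bit position and bit value, output the complement of the $\epsilon$-neighborhoods of the cells with that bit value.

If $J(u,v)>1/2$, then $v$ is outside the neighborhood of the cell of $u$. It lies in the neighborhood of at most one other cell of that round, and some bit distinguishes the two cells. □

**Distances.** Fix a group $j$ and omit its index. Add a point $o$ with $x_o=z_{uo}=0$. By (4), $\mathrm{dist}(u,v)=x_u+x_v-2z_{uv}$ is a pseudometric. On the containers with $x_u>0$, define its Steinhaus transform
$$J(u,v)=\frac{2\,\mathrm{dist}(u,v)}{x_u+x_v+\mathrm{dist}(u,v)}=1-\frac{z_{uv}}{x_u+x_v-z_{uv}}.$$
This is again a pseudometric. Indeed, replacing $\mathrm{dist}(u,v)$ by $\mathrm{dist}(u,c)+\mathrm{dist}(c,v)$ can only increase the first fraction. The new denominator is at least the denominators of $J(u,c)$ and $J(c,v)$.

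**Tests.** For each set $X$ that Lemma 4 gives for $J$, let $h_X(u)=\mathrm{dist}(u,X\cup\{o\})\in[0,x_u]$. For $t\in(0,1)$, consider
$$g_u=tx_u+t(1-t)h_X(u).\tag{5}$$
This satisfies (3). Clearly $0\le g_u\le x_u$. With $\xi=x_u-z_{uv}$ and $\xi'=x_v-z_{uv}$, we also have
$$g_u-g_v\le t(\xi-\xi')+t(1-t)(\xi+\xi')\le\xi.$$

For a small $\eta>0$, restrict $t$ to the grid $t_0=\eta/2$, $t_{i+1}=t_i+\epsilon\min(t_i,1-t_i)/2$, stopped once it passes $1-\eta$. The grid has $O(\epsilon^{-1}\log(1/\eta))$ points. Every $t^*\in[\eta,1-\eta]$ has a grid point $t$ with $t<t^*\le t+\epsilon t(1-t)$.

Order the groups within each level. A test of $\mathcal T$ chooses its values separately on each level. Either it vanishes on that level, or it selects a group $j$ of that level. In the second case it equals $x$ on the earlier groups, equals $x$ or a function (5) on $j$, and vanishes on the later groups.

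This family is closed, and its size is at most $N=(O(\tau\log^3V\log(1/\eta)))^G$. Take $\log(1/\eta)=c_0G^2\tau\lceil\log V\rceil$ for a large constant $c_0$. Then $\eta\le1/(8VN)$ and $N=(G\log(\Lambda V))^{O(G)}$.

**Assignment.** For $u$ of depth $\ell$, take the first test $g$ that satisfies Lemma 2. Starting from $g^{\downarrow(\ell-1)}$, switch the groups of level $\ell$ from $0$ to $x$ in order. Assign $u$ to the group $j$ at which the signature first becomes $1$. Let $\hat g\in\mathcal T$ be the test just before that switch. Both $j$ and $\hat g$ depend only on $\chi_u$, and
$$t_u:=(\theta-\hat g(u))/x_{uj}\in(0,1].$$

A *class* is a maximal set of containers with equal signatures. Its *size* in group $j$ is the sum of its type-$k$ demand divided by $\bar B_{kj}$, over the $k$ with $0<\bar B_{kj}<\infty$. Within each group, put the classes one by one into the zone with the least total size so far.

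*Theorem 2:* If the LP is feasible, Algorithm 1 finds a placement with footprint at most $32M^2N\varphi$ that is $12K^2\tau N$-feasible under every permutation within groups. It is deterministic, and its time is polynomial in the input length and $N$.

*Proof:* A union bound over $\hat g$ shows that $u$ is assigned to $j$ with probability at most $Nx_{uj}$. By Lemma 3, (4) and Markov's inequality, each of the first two events below has probability at least $3/4$. So does the third, which fails with probability at most $2\eta VN$.

1. The footprint is at most $32M^2N\varphi$.
2. For all $k$ and $j$, the type-$k$ load on group $j$ is at most $4K\tau Nn_j\bar B_{kj}$.
3. Every $t_u$ lies in $[\eta,1-\eta]$.

Fix a threshold for which all three hold. Consider a class assigned to $j$, and let $u$ minimize $t_u$ in it. We claim that $J(u,v)\le1/2$ for every member $v$.

Otherwise Lemma 4 gives a set $X$ with $h_X(v)=0$ and $h_X(u)\ge\epsilon x_u$. The latter holds because $\mathrm{dist}(u,c)\ge J(u,c)x_u$ and $\mathrm{dist}(u,o)=x_u$. Choose a grid point with $t<t_u\le t+\epsilon t(1-t)$. Let $g'\in\mathcal T$ be $\hat g$ with the function (5) on group $j$. Then
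$$g'(u)\ge\hat g(u)+t_ux_u=\theta,\qquad g'(v)=\hat g(v)+tx_v<\hat g(v)+t_vx_v=\theta.$$
This contradicts $\chi_u=\chi_v$ and proves the claim.

The claim gives $z_{uv}\ge x_u/2$ for every member $v$. By (4), the class has type-$k$ demand at most $2\bar B_{kj}$, so its size is at most $2K$. By event 2, the greedy packing gives each zone a total size of at most $4K^2\tau N+2K\le6K^2\tau N$. Every cap in the group is at least $\bar B_{kj}/2$, and zero caps receive no load by event 2. □

## V. Online Algorithm Design

### A. Online Algorithm Framework

We let the subroutine compete against prices other than the ones it is charged. An *oracle of stretch $\sigma$* comes with a fixed nonnegative matrix $W$ such that $C\cdot Wp\le\sigma\,C\cdot p$ for all $p\ge0$. Given a CC and prices $p$, it returns a placement $P$ with
$$p\cdot f(P)\le(Wp)\cdot f(P^*)\quad\text{for every 1-feasible }P^*.\tag{6}$$
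A randomized oracle needs (6) only in expectation. An oracle may decline if no such $P^*$ exists, and the request is then rejected. An ordinary $\alpha$-approximation is the case $W=\alpha I$.

**Algorithm 2** Online Placement
1. Initialize $y_{m,t}=1$. Throughout, let $p_{m,t}=(y_{m,t}-1)/(|\mathcal M|T)$.
2. When a request arrives, let $p$ be the sum of the vectors $p_{\cdot,t}$ over its window. Obtain $P$ from the oracle.
3. If $b\le p\cdot f(P)$, reject the request.
4. Otherwise deploy $P$. Multiply $y_{m,t}$ by $1+\beta f_m(P)/C_m$ for every $m$ and every $t$ in the window.

### B. Theoretical Analysis

The analysis follows [2] and does not rely on that of [1].

*Lemma 5:* Algorithm 2 never exceeds a capacity.

*Proof:* We have $1+x\ge2^x$ on $[0,1]$. By (A2), it follows that $y_{m,t}\ge2^{\beta L/C_m}$, where $L$ is the current load of $m$ at time $t$. If $L+f_m>C_m$ for some $f_m>0$, then $y_{m,t}\ge2^{\beta-1}$, so $p_{m,t}\ge U$. By (A1), $p\cdot f(P)\ge Uf_m\ge b$, and the request is rejected. □

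*Lemma 6:* With an oracle of stretch $\sigma$, Algorithm 2 is $(1+2\sigma\beta)$-competitive.

*Proof:* Let $\Psi=\sum_{m,t}C_mp_{m,t}$. An accepted request increases $\Psi$ by
$$\beta\sum_{m,t}f_m\Big(p_{m,t}+\frac1{|\mathcal M|T}\Big)\le2\beta b,$$
where $t$ ranges over its window. Here we use the acceptance rule and $f_m\le b$. Thus $\Psi\le2\beta\,\mathrm{ALG}$ at the end.

Consider a request that we reject and the optimum places as $P^*$. Its value is at most $p\cdot f(P)\le(Wp)\cdot f(P^*)$. Since $W$ is nonnegative, we may replace $p$ by the final prices. The optimum respects the capacities in every slot, so these values sum to at most $\sum_tC\cdot Wp_{\cdot,t}\le\sigma\Psi$. For a randomized oracle, take expectations. □

An exact oracle has stretch one, so unlimited computation gives the ratio $O(\beta)=O(\log(UTSK))$. For $K=1$ without caps, the exact oracle simply puts the whole CC in the cheapest zone.

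*Theorem 3:* Assume (A1) and (A2).

(a) For fixed $K$ and without caps, there is a deterministic algorithm with ratio $R\cdot2^{O(\sqrt{\log\Lambda})}\log(2UT)$. Its time is polynomial in the input length and $2^{\sqrt{\log\Lambda}}$.

(b) For fixed $K$, clusters of at most $V$ containers and any integer $G\ge1$, there is $\nu=(G\log(\Lambda V))^{O(G)}$ such that a deterministic algorithm uses only $\nu$-feasible placements and has ratio $R\Lambda^{2/G}\nu\beta$. Its time is polynomial in the input length and $\nu$.

(c) For any $K$ and without caps, suppose that all link capacities are within a factor $R$ of each other. Then a randomized polynomial-time algorithm has ratio $O(RS\beta)$.

*Proof:* Suppose that a one-shot algorithm finds footprint at most $\alpha\varphi$. Followed by Lemma 1, it satisfies (6) with $Wp=4\alpha(C\cdot p)\,\omega$. By (1), its stretch is $O(\alpha R\tau^2)$. Theorem 1 and Lemma 6 now give (a), since $\tau^2\log S=2^{O(\sqrt{\log\Lambda})}$. Theorem 2 and Lemma 6 give (b).

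For (c), put $r_s=\sum_{s'\ne s}p_{ss'}$. Replace the price of link $ss'$ by $r_s+r_{s'}\ge p_{ss'}$. These prices form a star metric. Metric labeling on a star metric, with arbitrary nonnegative assignment costs, has a randomized polynomial-time approximation with ratio below $6$ [10]. Hence (6) holds with $(Wp)_{ks}=6p_{ks}$ and $(Wp)_{ss'}=6(r_s+r_{s'})$. Finally,
$$\sum_{\{s,s'\}}D_{ss'}(r_s+r_{s'})\le2RS\sum_{\{s,s'\}}D_{ss'}p_{ss'},$$
so the stretch is at most $12RS$. □

If $\Gamma$ and $V$ are polynomial in $S$, take $G=\lceil\sqrt{\log S/\log\log S}\rceil$ in (b). The time is then polynomial, the cap violation is $2^{O(\sqrt{\log S\log\log S})}$, and the ratio is $R\cdot2^{O(\sqrt{\log S\log\log S})}\log(2UT)$.

## VI. Lower Bounds

All instances in this section have $T=1$ and satisfy (A1) and (A2). The bounds apply to randomized algorithms.

### A. From a Gap to an Online Lower Bound

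*Lemma 7:* Fix $\rho,\kappa>0$. Suppose that a polynomial-time reduction from an NP-hard promise problem produces a cloud, weights $\omega\ge0$ with $\omega\cdot C\le\kappa$, and a batch of $Q$ clusters with the following properties.

- Every nonzero load lies in $[f_0,Ff_0]$ for some $f_0$, where $F\ge2$ is a power of two. Condition (A2) holds with $U=F^2$.
- In the YES case, the whole batch has simultaneous 1-feasible placements within the capacities.
- In the NO case, every placement that the algorithm is allowed to use has $\omega\cdot f\ge\rho\kappa/Q$.

Then no polynomial-time algorithm has ratio at most $(\rho/8)\log U$, unless $\mathrm{NP}=\mathrm{RP}$.

*Proof:* Send the batch $L=1+\log F$ times. In phase $h=0,\dots,L-1$, give each cluster the value $2^hFf_0$. Then (A1) holds. Let $n_h$ be the number of clusters accepted in phase $h$. In the NO case, the capacities force $\sum_hn_h\le Q/\rho$.

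In the YES case, a $c$-competitive algorithm satisfies $\sum_{h'\le h}2^{h'}\mathbb En_{h'}\ge2^hQ/c$ for every $h$, since the input could end after phase $h$. Dividing by $2^h$ and summing gives $\mathbb E\sum_hn_h\ge LQ/(2c)$.

If $c\le(\rho/8)\log U$, then $c\le\rho L/4$, so this expectation is at least $2Q/\rho$. As $\sum_hn_h\le LQ$, the count exceeds $Q/\rho$ with probability at least $1/(\rho L)$. Repetition gives an RP algorithm. □

### B. Two Resource Types and Identical Links

We use the following known result [19]. There is a constant $\gamma\in(1,2)$ such that, given a cubic graph $H$ on $n$ vertices and an integer $k_0$, it is NP-hard to distinguish two cases. In the YES case, $H$ has a vertex cover of size $k_0$. In the NO case, every vertex cover has size at least $\gamma k_0$.

Put $\delta=k_0/n$. We may assume that $1/2\le\delta\le1/\gamma$, since the answer is otherwise immediate. Compute a proper coloring $\mathrm{col}$ of $H$ with colors $\{0,1,2,3\}$.

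**The cloud.** Let $1\le G\le\sqrt{\log S}-2$ and $M=\lfloor(S/2)^{1/(G+1)}\rfloor$. Then $M\ge2^{G+2}$. For each level $\ell\in[G]$ and color $c$, create a group $(\ell,c)$ of $M^\ell$ zones. The remaining zones form the *last* group $(G+1,0)$. There are $n_*\ge M^{G+1}$ of them. All links have capacity one.

A zone in group $j=(\ell,c)$ has weights and capacities
$$\omega_{1j}=M^{4\ell+c},\qquad\omega_{2j}=M^{4\ell-c},\qquad C_{ks}=1/(n_j\omega_{kj}).$$
Links between groups $i$ and $j$ have weight $1/(n_in_j)$. These are the weights of Sec. IV-A for this partition, so Lemma 1 applies. We have $\omega\cdot C\le35G^2$, and the spread is at most $S^5$.

**The cluster.** There is a *worker* for each $u\in V(H)^G$, and an *anchor* $(u,\ell)$ for each worker $u$ and each $\ell\in[G]$. All of the following quantities are multiplied by $n^{-G}$.

- A worker needs $\delta^{-G}M^{-4(G+1)}$ units of each resource type.
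- With $c=\mathrm{col}(u_\ell)$, anchor $(u,\ell)$ needs $M^{-4\ell-c}$ units of type 1 and $M^{-4\ell+c}$ units of type 2. It exchanges traffic $M^{2\ell+1}$ with $u$.
- Workers $u,v$ that differ only in coordinate $\ell$ exchange traffic $M^{2\ell}/n$. They exchange an additional $M^{2\ell+1}$ if $u_\ell v_\ell$ is an edge of $H$.

*Lemma 8:* In the YES case, some placement has footprint at most $9G$, and it uses the last group only for $k_0^G$ workers, spread as evenly as possible. In the NO case, a placement with footprint $\Phi$ puts at least a fraction $(\gamma\delta)^G-\Phi/M$ of the workers in the last group.

*Proof:* We state individual costs without the factor $n^{-G}$.

*YES case.* Let $X$ be a vertex cover of size $k_0$. Put worker $u$ in the first zone of group $(\ell,\mathrm{col}(u_\ell))$, where $\ell$ is the first index with $u_\ell\notin X$. Spread the $k_0^G$ workers without such an index over the last group. Put anchor $(u,\ell)$ with $u$ if $u$ has level at most $\ell$. Otherwise put it in group $(\ell,\mathrm{col}(u_\ell))$.

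A worker costs $2\delta^{-G}$ in the last group and at most $2\delta^{-G}/M\le2$ elsewhere. The workers therefore contribute at most $4$. Each anchor costs at most $2$ in resources and at most $1$ in traffic, so the anchors contribute at most $3G$.

Two workers that differ only in coordinate $\ell$ either share a zone or both have level at least $\ell$. In the latter case, if their coordinates are adjacent in $H$, one of them has level above $\ell$. For each $\ell$, the two kinds of worker traffic thus contribute at most $1/2$ and $3/2$. The total is at most $5G+4\le9G$.

*NO case.* Let $y_\ell$ be the fraction of workers at levels above $\ell$, so that $y_0=1$. Fix $\ell\in[G]$. Let $\Phi_\ell$ be the footprint caused by the anchors $(u,\ell)$, their traffic, and the traffic between workers that differ in coordinate $\ell$. Then $\sum_\ell\Phi_\ell\le\Phi$.

A *line* consists of the $n$ workers that agree outside coordinate $\ell$. Three kinds of defect on a line are costly.

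1. A worker $u$ at level $\ell$ is not in group $(\ell,\mathrm{col}(u_\ell))$. If its anchor $(u,\ell)$ shares its zone or lies above level $\ell$, the anchor's resources cost at least $M$. Otherwise the traffic between them costs at least $M$.
2. Two workers at level $\ell$ are in their correct groups and are adjacent in $H$. Their colors differ, so they are separated, and their additional traffic costs $M$.
3. One worker is at level $\ell$ and another is below it. Their traffic costs at least $M/n$.

Let $s$ and $e$ be the fractions of the line below level $\ell$ and at level $\ell$. Let $rn$ be its number of defects of the first two kinds. The costs above show that the average of $r+es$ over all lines is at most $\Phi_\ell/M$.

Deleting one worker for each of these $rn$ defects turns the level-$\ell$ workers into an independent set of $H$. Hence $e\le1-\gamma\delta+r$. The fraction of the line above level $\ell$ is therefore
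$$1-s-e=(1-s)(1-e)-es\ge\gamma\delta(1-s)-r-es.$$
Averaging over lines gives $y_\ell\ge\gamma\delta\,y_{\ell-1}-\Phi_\ell/M$. Since $\gamma\delta\le1$, induction yields $y_G\ge(\gamma\delta)^G-\Phi/M$. □

*Theorem 4:* Assume $\mathrm{NP}\ne\mathrm{RP}$. There is a constant $c>0$ such that, for every sufficiently large $S$, the following hold on clouds with $S$ zones, $K=2$, identical links and spread at most $S^5$.

(a) Without caps, no polynomial-time algorithm has ratio at most $2^{c\sqrt{\log S}}\log U$.

(b) With caps, let $1\le\nu\le2^{c\sqrt{\log S}}$. No polynomial-time algorithm that uses only $\nu$-feasible placements has ratio at most $S^{c/\log2\nu}\log U$.

*Proof:* For (a), take $G=\lfloor\sqrt{\log S}\rfloor-2$. In the NO case, the workers in the last group give
$$\Phi\ge2\delta^{-G}y_G\ge2\gamma^G-2^{G+1}\Phi/M\ge2\gamma^G-\Phi.$$
Thus $\Phi\ge\Phi_0:=\gamma^G$.

For (b), take $G=\lceil\log_\gamma4\nu\rceil$. For small $c$ and large $S$, this is at most $\frac13\sqrt{\log S}$. Give each zone of the last group the type-1 cap $2M^{-4(G+1)}/n_*$, and leave all other caps infinite. We may assume $k_0^G\ge n_*$, since smaller graphs can be solved directly. The YES placement is then 1-feasible.

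A $\nu$-feasible placement has $y_G\le2\nu\delta^G\le(\gamma\delta)^G/2$. In the NO case, Lemma 8 therefore gives $\Phi\ge\Phi_0:=M2^{-G-1}$.

In both parts, let the batch consist of $Q$ copies of the cluster. Scale demands, traffic and caps by $1/(72GQ)$. The ratio $F$ in Lemma 7 does not depend on $Q$. We can thus choose $Q$, polynomial in $n^G$ and $S$, so that every load of one copy satisfies (A2) and is at most $C_m/(6\ln(2|\mathcal M|))$.

In the YES case, permute the placement of each copy independently within groups. By Lemma 1, the expected total load on $m$ is at most $C_m/2$. By the Chernoff bound, it exceeds $C_m$ with probability at most $1/(2|\mathcal M|)$. Hence the whole batch fits.

Lemma 7 now applies with $\kappa=35G^2$ and $\rho=\Phi_0/(2520G^3)$. In (a) this is $2^{\Omega(\sqrt{\log S})}$. In (b),
$$\log\rho\ge\frac{\log S}{G+1}-G-3\log G-O(1)=\Omega\Big(\frac{\log S}{G}\Big),$$
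and $G=O(\log2\nu)$. For fixed $S$, the reduction takes polynomial time. □

Theorems 3(a) and 4(a) give the ratio $2^{\Theta(\sqrt{\log S})}\log U$ stated in the abstract. The lower bound extends to larger $K$ by adding unused resource types.

In Theorem 4 the cluster size grows while $S$ is fixed, whereas Theorem 3(b) depends on $\log V$. To compare the two, run the reduction with $S=n$. Then $\log V=O(\log^{3/2}S)$, and the lower bound holds unless NP has randomized quasi-polynomial-time algorithms. For such clusters and $(\log S)^{c'}\le\nu\le2^{c\sqrt{\log S}}$, with $c'$ a large constant, Theorem 3(b) gives the ratio $S^{O(\log\log S/\log\nu)}\beta$. The two exponents differ by a factor $O(\log\log S)$.

### C. Many Resource Types

We use a second known result [20]. For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

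*Theorem 5:* Assume $\mathrm{NP}\ne\mathrm{RP}$. There is a constant $c>0$ with the following property. For every multiple $S$ of 18 and every integer $R\ge1$, there is a cloud with $S$ zones, $K=O(\log S)$, link capacities in $\{1,R\}$ and no caps, on which no polynomial-time algorithm has ratio at most $cRS\log U$.

*Proof:* Let $Z=S/18$. The zones are the triples $(i,a,x)\in[6]\times[3]\times[Z]$. A link is *marked* if its ends differ only in $i$. The $45Z$ marked links have capacity $1$, and all others have capacity $R$.

Give the pairs $(i,x)$ distinct binary words $w(i,x)$ of length $r=\lceil\log6Z\rceil$. The resource types are the triples in $[3]\times[r]\times\{0,1\}$. At zone $(i,a,x)$, the $r$ types $(a,h,1-w_h(i,x))$ are marked and have capacity $1/r$. All other types have capacity $RZ$. Let $\omega$ be $1$ on marked resources and links, and $0$ elsewhere. Then $\omega\cdot C=63Z$.

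Given a 5-regular graph with $n$ vertices and edge set $E$, greedily partition it into six independent sets. For each *seed* $(x_1,x_2,x_3)\in[Z]^3$, build a cluster with one container per vertex and traffic $1/|E|$ per edge. A container in the $i$-th independent set needs $1/n$ units of each type $(a,h,w_h(i,x_a))$. It avoids marked resources exactly in the three zones $(i,a,x_a)$, $a\in[3]$.

The batch contains $Q/Z^3$ copies of each cluster, scaled by $RZ^2/Q$. Here $Q$ is a polynomially bounded multiple of $Z^3$ that is large enough for (A2).

In the YES case, put a vertex of color $a$ in zone $(i,a,x_a)$. Nothing marked is used. Each link is used by at most $Z$ seeds, and each zone by at most $Z^2$ seeds. Link loads are thus at most $R$, and zone loads are at most $RZ$.

In the NO case, suppose that a fraction $\xi$ of the containers lie outside their three zones. Before scaling, they contribute at least $\xi$ to $\omega\cdot f$, and they touch at most a $2\xi$ fraction of the edges. The other containers define a partial 3-coloring whose monochromatic edges cross marked links. Hence
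$$\omega\cdot f\ge\max(\xi,\epsilon_0-2\xi)\ge\epsilon_0/3$$
before scaling. Lemma 7 applies with $\kappa=63Z$ and $\rho=\epsilon_0RZ/189$. □

This matches Theorem 3(c) up to a constant factor whenever $S$, $T$ and $K$ are polynomial in $U$.

## VII. Conclusion

For a fixed number $K\ge2$ of resource types, comparable links, polynomially related capacities, no caps and a horizon polynomial in $U$, efficient online CC placement has competitive ratio $2^{\Theta(\sqrt{\log S})}\log U$, assuming $\mathrm{NP}\ne\mathrm{RP}$. Logarithmically many resource types make the loss linear in $S$, and caps enforced up to a constant factor make it at least polynomial.

Our results are asymptotic, and we have not evaluated the algorithms on traces. Two questions remain open: the $\log\log S$ gap in the trade-off for caps, and the optimal ratio for a single resource type with caps.
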